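# The price of homogeneous inertia in linearized power grids: a non-perturbative approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** As converters replace synchronous machines, inertia and primary control become resources whose location can be chosen. First-order perturbation theory led Pagnier and Jacquod to recommend keeping inertia homogeneous and redistributing only primary control. We determine how far this recommendation can be improved, for linearized lossless swing dynamics and their vulnerability measure with equally weighted faults. Both totals are fixed, each inertia may deviate from the average by a fraction $\mu\le1/2$, and each bus keeps at least half of the average primary control. We prove that, on every grid, homogeneous inertia is optimal up to a factor $(1+20\sqrt{\mu Q})/(1-\mu)$, where $Q$ is a mean quality factor of the network modes. For $\mu Q\ge1$ we construct grids that attain this bound up to a polylogarithmic factor, and up to a constant if $Q$ is at most a fixed power of $1/\mu$. In particular, there are weakly damped grids with $N$ buses on which either resource alone improves the vulnerability by a bounded factor, whereas an arbitrarily small shift of inertia, combined with concentrated primary control, improves it by a factor of order $N$. No grid allows a larger order of improvement.

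## I. Introduction

Renewable generation is mostly connected through power electronics and contributes little rotating mass. The resulting loss of inertia affects the response of a grid to faults [2]. Converters can emulate both inertia and primary control, but only in limited amounts, so one has to decide where to install them.

Pagnier and Jacquod [1] expanded a quadratic performance measure to first order about homogeneous inertia and damping ratio. With equally weighted faults, the susceptibility to inertia vanishes, while the susceptibility to damping is largest on the slow network modes. Supported by a model of the European grid, they concluded that inertia should stay homogeneous and that primary control should follow the slow modes. A vanishing derivative does not tell how much a global, joint optimization could gain. We call this gain the *price of homogeneous inertia*. It is the best vulnerability with homogeneous inertia, divided by the best vulnerability when both resources are placed together.

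The closest non-perturbative result that we know of is due to Poolla, Bolognani and Dörfler [3, Theorem 2]. If each inertia is within a fraction $\mu$ of the average, and no bus carries more than $K$ times the average damping, it bounds the price by $K/(1-\mu)$. Without a cap on damping, this bound grows linearly with the number of buses. Paganini and Mallada [4] showed that inertia has a limited effect on the same measure when damping is proportional to inertia. Molnar, Nishikawa and Motter [5] found that heterogeneous damping ratios can improve a different criterion, the asymptotic decay rate. These results leave open whether the price can be large, and what controls it.

We show that it is controlled by the product of $\mu$ with a mean quality factor $Q$. Suppose that $\mu\le1/2$, that $\mu Q\ge1$, and that every bus keeps at least half of the average damping. Then, up to a polylogarithmic factor, the worst price over all grids is
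$$\min\{K,\sqrt{\mu Q}\}.$$
Theorem 1 gives the upper bound, which is independent of grid size and topology. It tends to one as $\mu$ and $\mu Q$ tend to zero, so in that regime the conclusion of [1] on inertia extends to strongly inhomogeneous primary control. Theorems 2 and 3 give grids on which it fails by nearly the full amount allowed. The placements used there violate the weak damping inhomogeneity assumed in [1], so they do not contradict its perturbative results.

The construction combines known mechanisms. These are the tuned vibration absorber [6], cascades of resonators with geometrically decreasing masses [7], and dark modes that become accessible when a symmetry is broken [8], [9]. Our contribution is the universal bound and the proof that these mechanisms nearly saturate it within the class of network Laplacians.

Section II defines the problem. Section III derives bounds that require no expansion in the inhomogeneities. Section IV gives the main theorems, and Section V constructs the extremal grids. We conclude in Section VI. The longest estimate is deferred to the Appendix.

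## II. Inhomogeneous case

### A. Dynamics and performance measure

We consider the linearized swing equations on $N\ge2$ buses,
$$M\dot\omega+D\omega=\delta P-L\,\delta\theta,\qquad \omega=\delta\dot\theta. \tag{1}$$
The matrices $M=\mathrm{diag}(m_i)$ and $D=\mathrm{diag}(d_i)$ are positive definite. The matrix $L$ is the Laplacian of a connected graph with positive weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with orthonormal eigenvectors $u_\alpha$. We write $\phi=u_1=\mathbf 1/\sqrt N$ and $\Pi=I-\phi\phi^\top$.

Let $\omega^{(b)}$ be the response, from rest, to a unit power step at bus $b$. The vulnerability of [1], with equal fault weights, is
$$\mathcal V(M,D)=\sum_b\int_0^\infty\sum_i m_i\big(\omega_i^{(b)}-\omega^{(b)}_{\rm sys}\big)^2dt,\qquad \omega_{\rm sys}=\frac{\sum_im_i\omega_i}{\sum_im_i}. \tag{2}$$
We choose units in which the average inertia is one. A *grid* is a pair $(L,\gamma)$, where $\gamma>0$ is the average damping.

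**Assumption 1 (Admissible placements).** *Given $0<\mu\le1/2$ and $1\le K\le\infty$, a placement $(M,D)$ satisfies*
$$\sum_i m_i=N,\quad |m_i-1|\le\mu,\qquad \sum_i d_i=N\gamma,\quad \gamma/2\le d_i\le K\gamma .$$

We denote the homogeneous value by $\mathcal V_0=\mathcal V(I,\gamma I)$. The price of homogeneous inertia is
$$\mathcal P=\frac{\min_D\mathcal V(I,D)}{\min_{M,D}\mathcal V(M,D)}\ge1, \tag{3}$$
where both minima run over admissible placements. The quality factor of the grid is
$$Q=\frac{N}{\gamma S},\qquad S=\sum_{\alpha>1}\lambda_\alpha^{-1/2}. \tag{4}$$
Up to the factor $N/(N-1)$, this is the harmonic mean of the modal quality factors $\sqrt{\lambda_\alpha}/\gamma$.

### B. Energy balance

Differentiating (1) shows that $\omega^{(b)}$ is the $b$th column of the solution of
$$M\ddot\Phi+D\dot\Phi+L\Phi=0,\qquad \Phi(0)=0,\quad M\dot\Phi(0)=I .$$
The associated frequency response is
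$$G(\nu)=(L-\nu^2M+i\nu D)^{-1},\qquad \nu\neq0.$$
Both $G$ and $\Phi$ are symmetric. Since $D$ is positive definite and the graph is connected, $\Phi$ converges exponentially to a multiple of $\phi\phi^\top$, and $\dot\Phi$ converges exponentially to zero.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and set $d\sigma=d\nu/2\pi$. The value $\omega_{\rm sys}$ minimizes $\sum_im_i(\omega_i-c)^2$ over $c$. Plancherel's theorem therefore gives, whenever all $|m_i-1|\le\mu$,
$$(1-\mu)\mathcal W\le\mathcal V\le(1+\mu)\mathcal W,\qquad \mathcal W(M,D)=\int\|\Pi G\|_F^2\,d\sigma . \tag{5}$$
In particular, $\mathcal V=\mathcal W$ for $M=I$.

**Proposition 1.** *For all positive diagonal $M,D$ and all real vectors $f$,*
$$\|GD^{1/2}\|\le\frac1{|\nu|\sqrt{d_{\min}}},\qquad \|G\|\le\frac1{|\nu|d_{\min}}, \tag{6}$$
$$\int\nu^2|D^{1/2}Gf|^2d\sigma=\tfrac12f^\top M^{-1}f, \tag{7}$$
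$$\int|D^{1/2}Gf|^2d\sigma=\tfrac12f^\top L^\dagger f\qquad\text{if } f\perp\phi. \tag{8}$$

*Proof.* Let $x=GD^{1/2}y$. The imaginary part of $x^*G^{-1}x=x^*D^{1/2}y$ gives $|\nu|\,|D^{1/2}x|\le|y|$, which implies (6).

Along any solution of $M\ddot x+D\dot x+Lx=0$, the energy $\frac12(\dot x^\top M\dot x+x^\top Lx)$ decreases to zero at the rate $\dot x^\top D\dot x$. The solution $x=\Phi f$ gives (7). For $f\perp\phi$, the solution $x=\int_0^t\Phi f\,dt'-L^\dagger f$ gives (8). ∎

By symmetry of $G$, we have $\|\Pi G\|_F^2=\sum_{\alpha>1}|Gu_\alpha|^2$. Thus (8) gives $\mathcal V_0=\mathrm{tr}L^\dagger/2\gamma$ and, with (5),
$$\mathcal V(M,D)\ge(1-\mu)\frac{\gamma}{d_{\max}}\mathcal V_0 . \tag{9}$$
This is the lower bound of [3] in our setting.

For $M=I$, the Cauchy–Schwarz inequality applied to (7) and (8) gives $\int|\nu|\,|D^{1/2}Gu_\alpha|^2d\sigma\le\frac12\lambda_\alpha^{-1/2}$. Hence, for every $\Omega>0$,
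$$\int_{|\nu|>\Omega}\|\Pi G\|_F^2\,d\sigma\le\frac{S}{2\Omega\,d_{\min}}\qquad(M=I). \tag{10}$$

## III. Non-perturbative bounds

### A. Inhomogeneity in primary control

As in [1], let $L_M=M^{-1/2}LM^{-1/2}$ and $\Gamma=M^{-1}D$. The symmetric matrix $\Psi=M^{1/2}\Phi M^{1/2}$ satisfies
$$\ddot\Psi+\Gamma\dot\Psi+L_M\Psi=0,\qquad\Psi(0)=0,\quad\dot\Psi(0)=I.$$
Let $Y$ be the orthogonal projector onto the range of $L_M$, and define
$$\mathcal A(M,D)=\int_0^\infty\|Y\Psi Y\|_F^2\,dt .$$

The map $\mathcal S(X)=\Gamma X+X\Gamma$ is positive definite for the inner product $\langle X,X'\rangle=\mathrm{tr}(X^\top X')$. On real symmetric matrices, the bilinear form
$$\mathcal E_D(X,X')=2\,\mathrm{tr}(X\Gamma X'L_M)+\big\langle[L_M,X],\mathcal S^{-1}[L_M,X']\big\rangle$$
is therefore symmetric and nonnegative.

**Proposition 2 (Variational formula).** *For all positive diagonal $M,D$,*
$$\mathcal A(M,D)=\max_{X=X^\top}\big\{2\,\mathrm{tr}(YX)-\mathcal E_D(X,X)\big\}. \tag{11}$$

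*Proof.* Set
$$X_0=\int_0^\infty\Psi Y\Psi\,dt,\qquad X_1=\int_0^\infty\Psi Y\dot\Psi\,dt,\qquad X_2=\int_0^\infty\dot\Psi Y\dot\Psi\,dt.$$
These converge because $\Psi Y$ and $\dot\Psi$ decay exponentially. We integrate the time derivatives of the three integrands, using the equation for $\Psi$ and its transpose. This gives
$$X_1^\top=-X_1,\qquad X_2=X_1\Gamma+X_0L_M,\qquad Y=\Gamma X_2+X_2\Gamma+[L_M,X_1].$$
Since $X_2$ is symmetric, the first two identities imply $\mathcal S(X_1)=[L_M,X_0]$. For symmetric $X$ we have $\mathrm{tr}(X\Gamma X_1\Gamma)=0$. The last two identities then give
$$\mathrm{tr}(XY)=2\,\mathrm{tr}(X\Gamma X_0L_M)+\langle[L_M,X],X_1\rangle=\mathcal E_D(X,X_0).$$
The expression in (11) thus equals $\mathcal E_D(X_0,X_0)-\mathcal E_D(X-X_0,X-X_0)$. Its maximum is $\mathcal E_D(X_0,X_0)=\mathrm{tr}(YX_0)=\mathcal A$. ∎

**Proposition 3.** *If $d_i\le d_i'\le\kappa d_i$ for all $i$, then*
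$$\mathcal A(M,D)\le\kappa\,\mathcal A(M,D'). \tag{12}$$
*Moreover, for any orthonormal eigenbasis $\tilde u_\alpha$ of $L_M$, with eigenvalues $\tilde\lambda_\alpha$ in increasing order,*
$$\mathcal A(M,D)\ge\sum_{\alpha>1}\frac1{2\tilde\lambda_\alpha\,\tilde u_\alpha^\top\Gamma\tilde u_\alpha}. \tag{13}$$

*Proof.* Replacing $D$ by $D'$ multiplies the first term of $\mathcal E_D(X,X)$ by at most $\kappa$. It increases $\mathcal S$, so it does not increase the second term. Hence $\mathcal E_D(X,X)\ge\mathcal E_{D'}(X,X)/\kappa$, and rescaling $X$ in (11) gives (12).

For (13), insert $X=\sum_{\alpha>1}\tilde u_\alpha\tilde u_\alpha^\top/(2\tilde\lambda_\alpha\tilde u_\alpha^\top\Gamma\tilde u_\alpha)$, which commutes with $L_M$. ∎

**Remark 1.** Formula (11) is of the type used for non-reversible Markov processes [10]. Block identities for Lyapunov equations are standard in damping optimization [11]. A counterpart of (13) for the average energy of a vibrating system with one damper appears in [12, Eq. (8)], where it is traced to earlier work.

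### B. Inhomogeneity in inertia

**Proposition 4.** *Under Assumption 1,*
$$\mathcal V(M,D)\ge\frac{(1-\mu)^2}{1+\mu}\,\frac{S^2}{2N\gamma}. \tag{14}$$

*Proof.* The integrand in (2) is $|YM^{1/2}\omega^{(b)}|^2$. Therefore
$$\mathcal V=\int_0^\infty\|Y\Psi M^{-1/2}\|_F^2\,dt\ge\frac{\mathcal A}{1+\mu}.$$
By (13) and the Cauchy–Schwarz inequality, $\mathcal A\ge(\sum_{\alpha>1}\tilde\lambda_\alpha^{-1/2})^2/(2\,\mathrm{tr}\,\Gamma)$. The min–max principle gives $\tilde\lambda_\alpha\le\lambda_\alpha/(1-\mu)$, and $\mathrm{tr}\,\Gamma\le N\gamma/(1-\mu)$. ∎

## IV. The price of homogeneous inertia

Our first theorem bounds the effect of making the inertia of any placement homogeneous while leaving its primary control unchanged.

**Theorem 1.** *On every grid, every placement satisfying Assumption 1 obeys*
$$\mathcal V(M,D)\ge\frac{1-\mu}{1+20\sqrt{\mu Q}}\;\mathcal V(I,D). \tag{15}$$
*Consequently,*
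$$\mathcal P\le\frac{\min\{K,\;N,\;1+20\sqrt{\mu Q}\}}{1-\mu}. \tag{16}$$

*Proof.* Put $x=\sqrt{\mu Q}$, $\Omega=\gamma x/(2\mu)$ and $U=\mathcal V(M,D)/(1-\mu)$. Proposition 4 gives $U\ge S^2/(6N\gamma)=S/(6Q\gamma^2)$. Together with (5), this yields
$$\mathcal W(M,D)\le U,\qquad \frac S{\gamma\Omega}\le12xU. \tag{17}$$
Let $G$ and $G_0$ be the frequency responses of $(M,D)$ and $(I,D)$. They are related by
$$\Pi G_0=\Pi G\,\big[I-\nu^2(M-I)G_0\big]. \tag{18}$$

*The case $x\le6$.* For $|\nu|\le\Omega$, (6) bounds the norm of the bracket by $1+2\mu\Omega/\gamma=1+x$. For $|\nu|>\Omega$ we use (10). With (17), we obtain
$$\mathcal V(I,D)\le\big[(1+x)^2+12x\big]U\le(1+20x)U.$$

*The case $x>6$.* Here we broaden the resonances with auxiliary damping before changing the inertia. We start from the decomposition
$$\mathcal V(I,D)=\mathcal A(I,D)+\int|\Pi G_0\phi|^2d\sigma. \tag{19}$$
Let $\epsilon=\mu\Omega=\gamma x/2$, and let $G_\epsilon$ be the frequency response of $(I,D+\epsilon I)$. Since $d_i+\epsilon\le(1+x)d_i$, inequality (12) gives
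$$\mathcal A(I,D)\le(1+x)\int\|\Pi G_\epsilon\|_F^2\,d\sigma .$$
We also have
$$\Pi G_\epsilon=\Pi G\,\big[I-\big(\nu^2(M-I)+i\nu\epsilon I\big)G_\epsilon\big].$$
By (6), $\|G_\epsilon\|\le1/(|\nu|\epsilon)$. For $|\nu|\le\Omega$, the bracket therefore has norm at most $1+\sqrt2<\sqrt6$. For $|\nu|>\Omega$ we use (10), where the smallest damping is now at least $(1+x)\gamma/2$. Hence
$$\mathcal A(I,D)\le6(1+x)U+12xU .$$

It remains to bound the second term of (19). From $L\phi=0$ we get $\nu^2G_0\phi=i\nu G_0D\phi-\phi$. Since $|D^{1/2}\phi|^2=\gamma$, (6) gives $\nu^2|G_0\phi|\le1+\sqrt2$. Then (18) implies
$$|\Pi G_0\phi|^2\le\big[1+\mu(1+\sqrt2)\big]^2\|\Pi G\|_F^2\le5\|\Pi G\|_F^2 .$$
Altogether, $\mathcal V(I,D)\le(11+18x)U\le(1+20x)U$.

This proves (15). The other two bounds in (16) follow from (9), because $d_{\max}\le\min\{K,N\}\gamma$. ∎

The next theorem provides the matching examples. It is proved in Section V.

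**Theorem 2.** *There are absolute constants $0<c_0\le1/64$ and $C_0$ with the following property. Let the integers $k,n\ge1$ and the number $\mu>0$ satisfy*
$$\mu\le c_0k^{-4},\qquad k^5/c_0\le n\le\mu^{-k}. \tag{20}$$
*Then there is a grid with $3n\le N\le4n$ buses and $\mu Q\le N^2/2$ on which:*

1. *every positive diagonal $D$ with trace $N\gamma$ has*
$$\mathcal V(I,D)\ge\frac N{8\mu}\ge\frac{\mathcal V_0}{16k};$$
2. *some placement $(M^\star,D^\star)$, admissible for every $K\ge N$, has*
$$\mathcal V(M^\star,D^\star)\le\frac{C_0k^5}{\mu}.$$

**Remark 2.** Take $k=1$, a large $n$ and any $\mu\le1/n$. Primary control alone then improves on $\mathcal V_0$ by a factor of at most 16. Inertia alone, with $D=\gamma I$ or $D=\gamma M$, improves on it by at most $(1+\mu)/(1-\mu)$, by (9). Together they improve on it by at least $N/(8C_0)$. By (9), no admissible placement on any grid improves on $\mathcal V_0$ by more than $2N$.

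**Theorem 3.** *Let $0<\mu\le1/2$, $K\ge1$ and $Q\ge1/\mu$. Let $\mathcal P^*$ be the supremum of the price (3) over all grids with quality factor at most $Q$. Set*
$$Z=\min\{K,\sqrt{\mu Q}\},\qquad k=\max\Big\{1,\Big\lceil\frac{\ln Z}{\ln(1/\mu)}\Big\rceil\Big\}.$$
*Then, for an absolute constant $c>0$,*
$$c\,Z/k^7\le\mathcal P^*\le42\,Z. \tag{21}$$

*Proof.* The upper bound follows from (16). For the lower bound, let
$$\mu'=c_0\mu/k^4,\qquad n=\big\lfloor\sqrt{c_0}\,Z/(4k^2)\big\rfloor .$$
If $n<k^5/c_0$, then $Z\le8c_0^{-3/2}k^7$, and $\mathcal P^*\ge1$ suffices.

Otherwise $(k,n,\mu')$ satisfies (20), because $n\le Z\le\mu^{-k}\le\mu'^{-k}$. The grid of Theorem 2 has $N\le\sqrt{c_0}\,Z/k^2\le K$ buses, and its quality factor is at most $N^2/(2\mu')\le Q$. Since $\mu'\le\mu$, the placement $(M^\star,D^\star)$ is admissible. The price is therefore at least $N/(8C_0k^5)$, and $N\ge3n\ge\sqrt{c_0}\,Z/(4k^2)$. ∎

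**Remark 3.** One always has $k\le1+\log_2Z$. The exponent $1/2$ in Theorem 1 therefore cannot be lowered, for any fixed $\mu$. If $Z$ is at most a fixed power of $1/\mu$, then $k$ is bounded and (21) determines $\mathcal P^*$ up to a constant.

## V. Extremal grids

The grids have an inter-area mode that is spread over most buses, so no direct placement of primary control damps it efficiently. A small inertia imbalance couples it to a second inter-area mode of nearly the same frequency. That mode feeds a resonant cascade of ever smaller areas, which ends on one strongly damped bus.

### A. The network

Assume (20). We divide the buses into areas $A_+,A_-,A_0,A_1,\dots,A_k$. The areas $A_\pm$ have $n$ buses each, and $A_j$ has $n_j=\lceil\mu^jn\rceil$ buses. Thus $n_0=n$, $n_k=1$ and $1\le n_{j-1}/n_j\le2/\mu$. Moreover,
$$0<N-3n\le2\mu n+k\le3c_0n/k^4, \tag{22}$$
so $N\le4n$.

Let $f_+,f_-,f_0,\dots,f_k$ be the indicator vectors of the areas, normalized to unit length. Let $\mathcal U$ be their span and $P$ the orthogonal projector onto it. With $t_1=1/\sqrt2$ and $t_j=1/\sqrt3$ for $j\ge2$, we define
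$$T=\sum_{j=1}^kt_j\big(f_{j-1}f_j^\top+f_jf_{j-1}^\top\big),$$
$$L=N^2(I-P)+\Pi(P-\mu T)\Pi,\qquad\gamma=\frac{2\mu}N. \tag{23}$$

We first check that $L$ is a network Laplacian. It is symmetric and $L\mathbf 1=0$. The entries of $T$ are nonnegative, and its row sums are at most $(\sqrt{2/\mu}+1)/\sqrt2\le2/\sqrt\mu$. Every entry of $\Pi T\Pi$ is thus at least $-4/(N\sqrt\mu)$. For $i\ne i'$, this gives
$$L_{ii'}=-(N^2-1)P_{ii'}-\frac1N-\mu(\Pi T\Pi)_{ii'}\le-\frac{1-4\sqrt\mu}N\le-\frac1{2N}.$$
All line weights are therefore positive.

On $\mathcal U^\perp$, the matrix $L$ equals $N^2I$. Since $\|T\|\le\sqrt2$, its other $k+2$ nonzero eigenvalues lie within $\sqrt2\mu$ of one. Hence $\mathrm{tr}L^\dagger\le7k$ and $\mathcal V_0\le2kN/\mu$.

### B. Homogeneous inertia

The vector $w_1=(f_--f_+)/\sqrt2$ is orthogonal to $\phi$ and satisfies $Tw_1=0$, so $Lw_1=w_1$. In particular $S\ge1$, which gives $\mu Q\le N^2/2$.

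Every squared component of $w_1$ is at most $1/(2n)$. For any positive diagonal $D$ with trace $N\gamma=2\mu$, we thus have $w_1^\top Dw_1\le\mu/n$. Keeping only this mode in (13), we find
$$\mathcal V(I,D)\ge\mathcal A(I,D)\ge\frac n{2\mu}\ge\frac N{8\mu}.$$
With $\mathcal V_0\le2kN/\mu$, this proves part 1 of Theorem 2.

### C. Joint placement

Let $R$ be the diagonal matrix equal to $\pm1$ on $A_\pm$ and to zero elsewhere. Let $e=f_k$ be the coordinate vector of the single bus in $A_k$. We take
$$M^\star=I+\mu R,\qquad D^\star=\frac\mu NI+\mu\,ee^\top. \tag{24}$$
Half of the primary control is spread evenly, and the other half sits at the end of the cascade. The placement is admissible for $K\ge N$.

**Proposition 5.** *If $c_0$ is a sufficiently small absolute constant, then $\mathcal W(M^\star,D^\star)\le Ck^5/\mu$ for an absolute constant $C$.*

The proof is in the Appendix. Together with (5), it gives part 2 of Theorem 2.

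## VI. Conclusion

For linearized lossless dynamics, equally weighted faults and placements satisfying Assumption 1, a small $\mu$ does not by itself make homogeneous inertia nearly optimal. If $\mu Q$ is also small, homogeneous inertia is nearly optimal on every grid, and no higher-order calculation can improve much on it. If $\mu Q$ is large and primary control may be concentrated, joint placement can gain a factor $\sqrt{\mu Q}$ up to logarithms, and no more.

Three questions remain open. We have not determined the exact logarithmic factor in (21) when $\mu$ is fixed and $Q$ grows. Theorem 1 uses the lower limit on damping in Assumption 1, and we do not know whether the bound on the price holds without it. Finally, our extremal grids have tuned frequencies and widely differing line weights, so smaller bounds may hold for sparse grids with comparable lines.

## Appendix

Throughout, $C$ denotes absolute constants that do not depend on $c_0\le1/64$.

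**Proposition 6.** *Let $J$ be the adjacency matrix of the path on $p$ vertices. For all real $\eta$ and all $y\in\mathbb C^p$,*
$$|y|\le p^2\big(|(J-\eta)y|+|y_p|\big). \tag{25}$$

*Proof.* Let $r=(J-\eta)y$. If $|\eta|\ge2$, the distance from $\eta$ to the spectrum of $J$ is at least $2-2\cos\frac\pi{p+1}\ge p^{-2}$, and the claim follows.

Otherwise write $\eta=2\cos\vartheta$ and $s_l=\sin(l\vartheta)/\sin\vartheta$, so that $|s_l|\le l$. The recursion $y_{j-1}=\eta y_j-y_{j+1}+r_j$, with $y_{p+1}=0$, gives
$$y_j=s_{p-j+1}\,y_p+\sum_{l>j}s_{l-j}\,r_l .$$
Hence $|y_j|\le p(|y_p|+\sqrt p\,|r|)$ for every $j$, which implies (25). ∎

*Proof of Proposition 5.* We treat the damping force as an input to the undamped system, following Haraux's argument that observability implies decay [13]. Let $G$ be the frequency response of (24). We sum $\int|\Pi Gf|^2d\sigma$ over a real orthonormal basis adapted to $\mathcal U\oplus\mathcal U^\perp$.

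*1) Fast modes.* For a unit vector $f\in\mathcal U^\perp$, identity (8) and $d_{\min}=\mu/N$ give $\int|Gf|^2d\sigma\le1/(2\mu N)$. These basis vectors contribute at most $1/(2\mu)$ in total.

*2) Reduction to the slow modes.* Now let $f\in\mathcal U$ be a unit vector. The matrices $L$, $M^\star$ and $D^\star$ commute with $P$, so $x=Gf$ lies in the complexification of $\mathcal U$. Set $F=i\nu D^\star x$ and $z=f-F$. By (7) and $\|D^\star\|\le2\mu$,
$$\int|F|^2d\sigma\le2\mu,\qquad\int\nu^2|e^\top x|^2d\sigma\le\frac1\mu. \tag{26}$$

Write $x=y+a\phi$ with $y=\Pi x$. The vector $\rho=R\phi$ is orthogonal to $\phi$ and has $|\rho|\le1$. The component along $\phi$ of the equation $(L-\nu^2M^\star)x=z$ is
$$-\nu^2(a+\mu\rho^\top y)=\phi^\top z. \tag{27}$$
Eliminating $a$ from the remaining components gives
$$(1-\nu^2-\mu H)\,y=\Pi z-\mu\rho\,\phi^\top z,\qquad H=\Pi(T+\nu^2R)\Pi-\mu\nu^2\rho\rho^\top. \tag{28}$$
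The right-hand side of the first equation has norm at most $2|z|$, and $\|H\|\le2+2\nu^2$.

*3) Away from resonance.* Let $B=\{\nu:|1-\nu^2|\le12\mu\}$. Outside $B$,
$$\mu\|H\|\le4\mu+2\mu|1-\nu^2|\le\tfrac12|1-\nu^2|,$$
so $|y|\le4|z|/|1-\nu^2|$. By (26),
$$\int_{B^c}|y|^2d\sigma\le32\int_{B^c}\frac{1+|F|^2}{(1-\nu^2)^2}\,d\sigma\le\frac C\mu . \tag{29}$$

*4) At resonance.* Let $\phi'=(f_++f_-+f_0)/\sqrt3$ and $\Pi'=I-\phi'\phi'^\top$. By (22),
$$\delta:=\|\Pi-\Pi'\|=\sqrt{1-3n/N}\le\sqrt{c_0}/k^2 .$$
The space $\Pi'\mathcal U$ has dimension $p=k+2$ and the orthonormal basis
$$w_1=\frac{f_--f_+}{\sqrt2},\qquad w_2=\frac{2f_0-f_+-f_-}{\sqrt6},\qquad w_{j+2}=f_j\quad(1\le j\le k).$$
In this basis, $H'=\Pi'(T+R)\Pi'$ is exactly $J/\sqrt3$. Indeed, up to symmetry, its only nonzero entries are
$$w_1^\top Rw_2=\frac1{\sqrt3},\qquad w_2^\top Tw_3=\frac{2t_1}{\sqrt6}=\frac1{\sqrt3},\qquad w_{j+1}^\top Tw_{j+2}=\frac1{\sqrt3}\quad(2\le j\le k).$$
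The first of these entries is supplied by the inertia imbalance.

Fix $\nu\in B$, and put $\eta=(1-\nu^2)/\mu\in[-12,12]$ and $y'=\Pi'y$. Then $|y-y'|\le\delta|y|$ and $\|H-H'\|\le C(\mu+\delta)$. Equation (28) therefore gives
$$|(H'-\eta)y'|\le\frac{2|z|}\mu+C(\mu+\delta)|y| .$$
Since $w_p=e$ is orthogonal to $\phi'$, the last coordinate of $y'$ is $e^\top y=e^\top x-a/\sqrt N$. By (27), its modulus is at most $|e^\top x|+\mu|y|+2|z|$. Applying (25) to $y'$, with spectral parameter $\sqrt3\,\eta$, we obtain
$$|y|\le Cp^2\Big(\frac{|z|}\mu+|e^\top x|\Big)+Cp^2(\mu+\delta)|y| .$$
We have $p^2(\mu+\delta)\le18\sqrt{c_0}$. We now fix $c_0$ so that the last term is at most $|y|/2$.

The set $B$ has measure at most $C\mu$, and $\nu^2\ge1/2$ on it. By (26), $\int_B|z|^2d\sigma\le C\mu$ and $\int_B|e^\top x|^2d\sigma\le2/\mu$. Consequently,
$$\int_B|y|^2d\sigma\le\frac{Cp^4}\mu . \tag{30}$$

Summing (29) and (30) over the $k+3$ basis vectors of $\mathcal U$, and adding the fast modes, gives $\mathcal W(M^\star,D^\star)\le Ck^5/\mu$. ∎
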